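\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{frontmatter}

\title{A universal approximation theorem for the singular Riemannian geometry of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural network pulls the metric of its output space back to a degenerate Riemannian metric on its inputs, and so defines a pseudodistance between them. For every $d$ and $m$ we determine the pairs formed by a function and a pseudodistance on the $d$-dimensional cube that are uniform limits of networks with $m$ outputs. Three conditions are necessary and sufficient: the function is $1$-Lipschitz for the pseudodistance, the pseudodistance has approximate geodesics, and the cube has open covers of multiplicity at most $m+1$ by sets of arbitrarily small pseudodiameter. It follows that, with three inputs and two outputs, the Kolmogorov quotient can approximate any compact simply connected length space. This flexibility ends when first derivatives converge. If the limit function is of class $\C^d$, then the pseudodistances converge to its own, with no hypothesis on the rank. For $d,m\ge2$ this fails in $\C^{d-1,\alpha}$ for every $\alpha<1$, and above the threshold we obtain a stability estimate with the optimal exponent. We also prove that the geometry of a ReLU network is the limit of the geometries of its usual smoothings.
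\end{abstract}

\begin{highlights}
\item The limits of network pseudodistances are characterized in all dimensions
\item Two outputs suffice to approximate every compact simply connected length space
\item Fitting first derivatives recovers the geometry of a $\C^d$ target, and $d$ is sharp
\item Softplus geometries converge to ReLU geometries for all weights
\end{highlights}

\begin{keyword}
Neural Networks\sep Degenerate metrics\sep Universal approximation\sep Length spaces\sep Gromov--Hausdorff convergence
\end{keyword}

\end{frontmatter}

\section{Introduction}

The distance between two images, measured pixel by pixel, says little about whether a neural network regards them as alike. A more faithful measurement comes from pulling back the metric of the output space. Hauser and Ray \cite{HR} proposed to study deep networks in this way, and pullback metrics now serve to describe the latent spaces of generative models \cite{AHH} and the foliations that classifiers induce on data \cite{GF,NTLF}. When there are fewer outputs than inputs, the pullback is degenerate. Benfenati and Marta \cite{BM1} made this degeneracy their subject. They attach to a network $\N$ a pseudodistance $\delta_\N$, the least length travelled by the output while the input moves from one point to another. Points at pseudodistance zero form an equivalence class, and the metric space of the classes, the Kolmogorov quotient, is the picture of the data that the network has built. Algorithms for exploring the classes are developed in \cite{BM2,BM3}.

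For the function computed by a network, the basic question of expressivity is settled by the universal approximation theorem \cite{Pin}. Here we settle it for the geometry. Which pseudodistances can a network with $m$ outputs approximate? If a network learns a function, does it learn the geometry of that function? The classical theorem answers neither question. Lengths are not continuous under uniform convergence, and even uniform convergence of degenerate metric tensors gives no evident control of distances, since nearly shortest curves may be arbitrarily long in the input space.

Our main result, Theorem~\ref{thm:main}, describes all the uniform limits $(f,\rho)$ of the pairs $(\N,\delta_\N)$ on the cube $[0,1]^d$. Apart from the inequality $|f(x)-f(y)|\le\rho(x,y)$ and the existence of approximate geodesics, there is exactly one obstruction. It is topological, and it is the only way in which the number of outputs restricts $\rho$. If one looks only at the quotient as an abstract metric space, even this obstruction disappears: for all $d\ge3$ and $m\ge2$, the limits of Kolmogorov quotients are exactly the limits of compact simply connected length spaces (Theorem~\ref{thm:GH}).

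The values of a network thus leave its geometry largely free. Its first derivatives fix the geometry, provided that the target is smooth enough. Theorem~\ref{thm:stab} shows that $\C^1$ convergence to a map $f$ of class $\C^d$ forces uniform convergence of the pseudodistances, whatever the singularities of $f$. For $d,m\ge2$ the order $d$ is sharp. Unlike the order $d-m+1$ in Sard's theorem, it does not decrease as outputs are added. A related argument answers, for the pseudodistance and the quotient, the question raised in \cite[Section 6]{BM1} of whether ReLU layers can be reached through converging smooth activations (Proposition~\ref{prop:relu}).

The closest earlier results belong to metric geometry. Gromov showed that Riemannian $d$-manifolds admit length-preserving maps to $\R^d$ \cite{Gro}. Krat and Akopyan proved an approximation theorem of this kind for polyhedra, from which Petrunin \cite{Pet} characterized the compact spaces that admit intrinsic isometries to $\R^m$. He also observed that pullbacks defined by chains of points are lower semicontinuous. Approximation of length spaces by Riemannian manifolds goes back to Cassorla \cite{Cas} and to Ferry and Okun \cite{FO}, from whom we take the use of monotone maps. For $m\ge d$, Theorem~\ref{thm:main} is close to a combination of these works. Its new content is the degenerate range $m<d$, where the domain is prescribed and the map must collapse it. The proof of Theorem~\ref{thm:stab} combines Yomdin's method of local polynomial approximation \cite{Yom} with a decomposition due to Kurdyka and Orro \cite{KO}, and our counterexample starts from Whitney's critical arc \cite{Whi}. The stability theorem for Reeb graphs in \cite{BGW} concerns one output and measures a curve by its oscillation instead of its length. The embedding theorems in \cite{KDD} concern distances between outputs instead of lengths of curves.

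Section~\ref{sec:prel} recalls the notions and the known results that we use. Section~\ref{sec:frame} sets the framework and states the main theorem. Section~\ref{sec:gen} contains the proofs, and Section~\ref{sec:app} draws consequences for neural networks. The examples showing sharpness are in \ref{app}.

\paragraph{Notations.} Throughout, $M=[0,1]^d$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the uniform norm and $J_f$ is the Jacobian of $f$. For $s=k+\alpha$ with $k$ an integer and $0<\alpha<1$, we write $\C^s$ for the H\"older class $\C^{k,\alpha}$. PL means continuous and affine on each simplex of a finite triangulation. An $\eps$-net is a set within distance $\eps$ of every point. A continuous map is monotone if its fibres are connected. Constants $C,c>0$ may change from line to line.

\section{Preliminaries}\label{sec:prel}

\subsection{Singular Riemannian geometry}

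\begin{definition}
Let $f:M\to\R^m$ be Lipschitz. The pseudolength $\ell_f(\gamma)$ of a piecewise $\C^1$ curve $\gamma$ in $M$ is the length of $f\circ\gamma$. The pseudodistance $\delta_f(x,y)$ is the infimum of $\ell_f(\gamma)$ over such curves from $x$ to $y$.
\end{definition}

For smooth $f$ this is the pseudodistance of the singular metric $J_f^TJ_f$ considered in \cite{BM1}. Clearly
\begin{equation}\label{eq:basic}
|f(x)-f(y)|\le\delta_f(x,y)\le \mathrm{Lip}(f)\,|x-y|.
\end{equation}
For a continuous pseudodistance $\rho$ on $M$, the Kolmogorov quotient $M/\rho$ is the compact metric space obtained by identifying points at pseudodistance zero. If $\rho_j\to\rho$ uniformly, then $M/\rho_j\to M/\rho$ in the Gromov--Hausdorff sense. We refer to \cite{BBI} for this notion and for length spaces.

\subsection{Known results}

A Euclidean polyhedron is a finite connected simplicial complex whose simplices carry flat metrics that agree on common faces. It is endowed with the resulting length metric. We rely on four results.

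\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} \emph{Quasiconvex decomposition} (\cite{KO}; with parameters, \cite[Section 1]{KP}). Let $(S_t)$ be a semialgebraic family of subsets of $\R^n$ and let $\eta>0$. There is $N$ such that every $S_t$ is a union of at most $N$ sets, in each of which any two points $p,q$ are joined by a curve of length at most $(1+\eta)|p-q|$.
\item\label{R2} \emph{The Krat--Akopyan theorem} (see \cite{Pet,Min}). Let $P$ be a Euclidean polyhedron of dimension at most $m$. Every $1$-Lipschitz map $P\to\R^m$ is a uniform limit of PL maps that are isometric on each simplex of a subdivision. Such maps preserve the lengths of curves.
\item\label{R3} \emph{Walsh's theorem} \cite{Wal}. If $d\ge3$, every compact simply connected polyhedron is the image of the sphere $S^d$ under a monotone map.
\item\label{R4} \emph{Approximation by networks.} If $\sigma$ is smooth and not a polynomial, the networks with one hidden layer, activation $\sigma$ and an affine output layer are dense in $\C^1(M,\R^m)$ \cite[Theorem 4.1]{Pin}. The maps computed on $M$ by ReLU networks are exactly the PL maps \cite{ABMM}.
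\end{enumerate}

\section{A framework for limits of network geometries}\label{sec:frame}

\subsection{General assumptions}

\begin{assumption}
The input manifold is $M=[0,1]^d$ and the output manifold is $\R^m$ with its Euclidean metric, where $d,m\ge1$.
\end{assumption}

\begin{assumption}
An activation $\sigma:\R\to\R$ is fixed, smooth and not a polynomial, such as the sigmoid or softplus. A smooth network is a feedforward network with activation $\sigma$ and an affine output layer.
\end{assumption}

Widths and depths are arbitrary. In contrast with \cite{BM1}, nothing is assumed about the rank of the weights or of the Jacobian.

\subsection{Admissible geometries}

\begin{definition}
Let $\rho$ be a continuous pseudodistance on a compact space. A continuous curve is $\theta$-straight if $\rho(a,b)+\rho(b,c)\le\rho(a,c)+\theta$ whenever it visits $a,b,c$ in this order. We call $\rho$ intrinsic if any two points are joined by a $\theta$-straight curve for every $\theta>0$.
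\end{definition}

By induction, points $x_0,\dots,x_k$ visited in this order by a $\theta$-straight curve satisfy
\begin{equation}\label{eq:straight}
\sum_{j=1}^k\rho(x_{j-1},x_j)\le\rho(x_0,x_k)+k\theta .
\end{equation}
Every $\delta_f$ is intrinsic. Indeed, if a curve minimizes the pseudolength up to $\theta$, then so do all its subcurves, and hence it is $\theta$-straight.

\begin{definition}\label{def:adm}
A pair $(f,\rho)$, formed by a continuous map $f:M\to\R^m$ and a continuous pseudodistance $\rho$ on $M$, is admissible if:
\begin{enumerate}[label=\arabic*)]
\item $|f(x)-f(y)|\le\rho(x,y)$ for all $x,y\in M$;
\item $\rho$ is intrinsic;
\item for every $\eps>0$, $M$ has a finite open cover by sets of $\rho$-diameter at most $\eps$ such that no point lies in more than $m+1$ of them.
\end{enumerate}
\end{definition}

Open sets and curves always refer to the usual topology of the cube.

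\begin{theorem}[Universal approximation of geometries]\label{thm:main}
For a continuous map $f:M\to\R^m$ and a continuous pseudodistance $\rho$ on $M$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The pair $(f,\rho)$ is admissible.
\item There are ReLU networks $\N_j$ such that $\N_j\to f$ and $\delta_{\N_j}\to\rho$ uniformly.
\item The same holds with $\C^\infty$ maps $\N_j:M\to\R^m$.
\item The same holds with smooth networks $\N_j$ having one hidden layer.
\end{enumerate}
\end{theorem}

\begin{example}
Condition 3) is automatic for $m\ge d$. By Lebesgue's covering theorem, the Euclidean distance of the cube violates it for $m<d$. The pseudodistance $|\cos2\pi x_1-\cos2\pi y_1|$ satisfies 3) with $m=1$ but violates 2), although its quotient is a segment.
\end{example}

The next lemma provides many admissible pairs.

\begin{lemma}\label{lem:mono}
Let $\pi:M\to Y$ be a monotone map onto a compact length space of covering dimension at most $m$, and let $\phi:Y\to\R^m$ be $1$-Lipschitz. Then $\phi\circ\pi$ and $\rho(x,y)=d_Y(\pi(x),\pi(y))$ form an admissible pair.
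\end{lemma}
\begin{proof}
Condition 1) is clear, and 3) follows by pulling back covers of $Y$. For 2), cut a shortest curve from $\pi(x)$ to $\pi(y)$ into arcs $I_1,\dots,I_k$ of length at most $\theta$. Choose $x=x_0,\dots,x_k=y$ over the division points. The set $\pi^{-1}(I_j)$ is connected, and connected open subsets of $M$ are path-connected. Hence $x_{j-1}$ and $x_j$ are joined by a curve whose image under $\pi$ stays within $\theta$ of $I_j$. The concatenation of these curves is $12\theta$-straight.
\end{proof}

\section{General results}\label{sec:gen}

We first study the stability of the pseudodistance, which is needed in both directions of Theorem~\ref{thm:main}. We then construct the approximating maps, and finally pass to the quotients.

\subsection{Stability of the pseudodistance}

\begin{lemma}\label{lem:exit}
Let $f:M\to\R^m$ be Lipschitz. Suppose that $M$ is covered by $N$ closed sets, on each of which $\delta_f(x,y)\le\lambda|f(x)-f(y)|+a$, where $\lambda,a\ge0$. Then every Lipschitz $g:M\to\R^m$ satisfies
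\begin{equation}\label{eq:exit1}
\delta_f\le\lambda\,\delta_g+N\big(2\lambda\|f-g\|_\infty+a\big),
\end{equation}
and every continuous curve $\gamma$ from $x$ to $y$ satisfies
\begin{equation}\label{eq:exit2}
\delta_f(x,y)\le N\big(\lambda\diam f(\gamma)+a\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma:[0,1]\to M$ join $x$ to $y$, and put $t_0=0$. If $t_{j-1}<1$, some set of the cover contains $\gamma(t)$ for a sequence of times decreasing strictly to $t_{j-1}$. Let $t_j$ be the last time at which $\gamma$ lies in that set. The set contains $\gamma(t_{j-1})$ and $\gamma(t_j)$ and is never chosen again, so $t_k=1$ for some $k\le N$. Therefore
\[
\delta_f(x,y)\le\lambda\sum_{j=1}^k|f(\gamma(t_{j-1}))-f(\gamma(t_j))|+Na .
\]
This gives \eqref{eq:exit2}. If $\gamma$ is piecewise $\C^1$, the sum is at most $\ell_g(\gamma)+2N\|f-g\|_\infty$, which gives \eqref{eq:exit1}.
\end{proof}

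\begin{proposition}\label{prop:cover}
Let $f\in\C^k(M,\R^m)$ with $k\ge1$, let $0<\eta<1$, and let $1/r$ be a positive integer. Let $\omega(r)>0$ bound the oscillation of the derivatives of order $k$ of $f$ on cubes of side $r$. Then $M$ is covered by at most $Cr^{-d}$ closed sets, on each of which
\[
\delta_f(x,y)\le(1+\eta)|f(x)-f(y)|+Cr^k\omega(r).
\]
The constant $C$ depends only on $d,m,k,\eta$.
\end{proposition}
\begin{proof}
Divide $M$ into $r^{-d}$ cubes of side $r$. Let $Q$ be one of them, and let $p$ be the Taylor polynomial of degree $k$ of $f$ at its centre. With $t=Cr^{k-1}\omega(r)$, we have $|J_f-J_p|\le t$ and $|f-p|\le tr$ on $Q$. Put $\eta'=\eta/3$ and $\tau=t/\eta'$, and consider
\[
S=\{(p(x),\tau x):x\in Q\}\subset\R^{m+d}.
\]
By the Cauchy--Schwarz inequality,
\[
|J_fv|\le|J_pv|+\eta'\tau|v|\le(1+\eta')\,|(J_pv,\tau v)| .
\]
Since $\tau>0$, a rectifiable curve in $S$ comes from a rectifiable curve in $Q$, which can be approximated by polygonal ones. So $\delta_f(x,y)$ is at most $1+\eta'$ times the length of any curve in $S$ between the corresponding points.

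As $p$, $\tau$ and $Q$ vary, the sets $S$ form a single semialgebraic family. Apply \ref{R1} with $\eta'$. It splits $Q$ into at most $C$ sets, on each of which
\[
\delta_f(x,y)\le(1+\eta')^2\big(|p(x)-p(y)|+\tau\sqrt d\,r\big)\le(1+\eta)|f(x)-f(y)|+Ctr .
\]
By continuity the inequality also holds on their closures.
\end{proof}

\begin{corollary}\label{cor:small}
Let $f\in\C^d(M,\R^m)$ and $\eps>0$. There is $\theta>0$ such that the ends of any continuous curve $\gamma$ with $\diam f(\gamma)\le\theta$ are at pseudodistance at most $\eps$.
\end{corollary}
\begin{proof}
Take $k=d$ and $\eta=1/2$. By \eqref{eq:exit2} the pseudodistance is at most $C(r^{-d}\theta+\omega(r))$, and we may take $\omega(r)\to0$ as $r\to0$. Choose first $r$, then $\theta$.
\end{proof}

\begin{theorem}[Stability]\label{thm:stab}
Let $f:M\to\R^m$, and let $g,g_j$ denote Lipschitz maps $M\to\R^m$.
\begin{enumerate}[label=(\alph*)]
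\item Let $f\in\C^d$. For every $\eps>0$, we have $\delta_g\ge\delta_f-\eps$ as soon as $\|f-g\|_\infty$ is small enough. If $g_j\to f$ in $\C^1$, then $\delta_{g_j}\to\delta_f$ uniformly.
\item Let $s>d$ be a non-integer, $\|f\|_{\C^s}\le1$ and $0<\eta<1$. Then, with $C=C(d,m,s,\eta)$,
\[
\delta_f\le(1+\eta)\,\delta_g+C\,\|f-g\|_\infty^{1-d/s}.
\]
\item Let $d,m\ge2$. For every non-integer $s\in(1,d)$ there are $f\in\C^s$ and smooth networks converging to $f$ in $\C^1$ whose pseudodistances do not converge to $\delta_f$. Moreover, the exponent $1-d/s$ in (b) cannot be increased.
\end{enumerate}
\end{theorem}
\begin{proof}
For $f\in\C^k$, Proposition~\ref{prop:cover} and \eqref{eq:exit1} give
\begin{equation}\label{eq:key}
\delta_f\le(1+\eta)\,\delta_g+Cr^{-d}\big(\|f-g\|_\infty+r^k\omega(r)\big).
\end{equation}

(a) With $k=d$ we obtain
\[
\delta_g\ge\delta_f-\eta\max\delta_f-C\omega(r)-Cr^{-d}\|f-g\|_\infty .
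\]
Choosing first $\eta$ and then $r$ proves the first assertion. If $g_j\to f$ in $\C^1$, then $\ell_{g_j}(\gamma)\to\ell_f(\gamma)$ for each fixed curve, so $\limsup\delta_{g_j}\le\delta_f$ pointwise. Thus $\delta_{g_j}\to\delta_f$ pointwise. By \eqref{eq:basic} these functions are equi-Lipschitz, so the convergence is uniform.

(b) Write $s=k+\alpha$ and take $\omega(r)=Cr^\alpha$. If $0<\|f-g\|_\infty\le1$, use \eqref{eq:key} with $r$ comparable to $\|f-g\|_\infty^{1/s}$. If $\|f-g\|_\infty>1$, use \eqref{eq:basic}.

(c) This is proved in \ref{app}.
\end{proof}

\begin{remark}
Part (a) holds for every smooth Riemannian output manifold, because composing with a Nash isometric embedding does not change pseudolengths.
\end{remark}

\begin{proposition}\label{prop:relu}
Let $\sigma_j$ be $\C^1$ functions converging locally uniformly to ReLU. Suppose that their derivatives are uniformly bounded and converge locally uniformly on $\R\setminus\{0\}$. Let $\N$ be any ReLU network, and let $\N_j$ be the network with the same weights and activation $\sigma_j$. Then $\N_j\to\N$ and $\delta_{\N_j}\to\delta_\N$ uniformly.
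\end{proposition}
\begin{proof}
The maps $\N_j$ are equi-Lipschitz, and all their neurons converge uniformly. On a simplex where $\N$ is affine we have $\delta_\N(x,y)=|\N(x)-\N(y)|$. So \eqref{eq:exit1}, with $\lambda=1$ and $a=0$, gives $\liminf\delta_{\N_j}\ge\delta_\N$.

For the opposite inequality fix a piecewise $\C^1$ curve $\gamma$. We show by induction on the layers that the derivative of each neuron along $\gamma$ converges almost everywhere. Let $u_j\to u$ be its preactivations along $\gamma$, with $\dot u_j\to\dot u$ almost everywhere. At almost every time with $u\ne0$, the product $\sigma_j'(u_j)\dot u_j$ tends to the derivative of $\max(u,0)$. At almost every time with $u=0$, both $\dot u$ and the derivative of $\max(u,0)$ vanish, and the product tends to zero. This completes the induction.

Dominated convergence now gives $\ell_{\N_j}(\gamma)\to\ell_\N(\gamma)$. We conclude as in Theorem~\ref{thm:stab}(a).
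\end{proof}

\subsection{Construction of the approximating maps}

In the rest of this section, $O(\cdot)$ hides constants that depend only on $d$ and on $\diam\rho$, the maximum of $\rho$. The first lemma reduces long distances to short ones. The second realizes the short ones on a graph drawn in the cube.

\begin{lemma}\label{lem:chain}
Let $\rho$ be an intrinsic pseudodistance on a compact space, let $0<\eps<1/10$, and let $Z$ be an $\eps^2$-net for $\rho$. Any $z,z'\in Z$ are joined by a sequence $z=z_0,\dots,z_k=z'$ in $Z$ with
\[
k=O(1/\eps),\qquad \rho(z_{j-1},z_j)\le\eps,\qquad\sum_j\rho(z_{j-1},z_j)\le\rho(z,z')+O(\eps).
\]
\end{lemma}
\begin{proof}
Follow an $\eps^2$-straight curve from $z$ to $z'$. Mark $z$, then repeatedly the first point at pseudodistance $\eps/2$ from the previous mark, and finally $z'$. By \eqref{eq:straight} the number $k$ of steps satisfies $(k-1)(\eps/2-\eps^2)\le\diam\rho$. Move each intermediate mark to a point of $Z$ within $\eps^2$. Each step is then at most $\eps/2+2\eps^2\le\eps$, and the sum is at most $\rho(z,z')+3k\eps^2$.
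\end{proof}

\begin{lemma}\label{lem:graph}
Let $\rho$ be intrinsic on $M$, let $Z\subset M$ be finite, and let $0<\eps<1/10$. There is a finite graph $\Gamma$ embedded in $M$, whose nodes include $Z$ and whose edges are polygonal arcs of $\rho$-diameter at most $2\eps$, with the following properties. If each edge is weighted by the pseudodistance of its ends, then:
\begin{enumerate}[label=\arabic*)]
\item any $z,z'\in Z$ with $\rho(z,z')\le\eps$ are joined by a path of weight at most $\rho(z,z')+\eps^2$;
\item every node is joined to $Z$ by a path of weight at most $2\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta\le\eps/3$ be a number to be chosen. Join each pair of distinct points as in 1) by a simple polygonal $\theta$-straight arc. Such an arc is obtained from a $\theta/2$-straight curve by polygonal approximation and erasure of loops. These arcs may cross many times, so we keep only part of their union.

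Start from $\Gamma=Z$ and treat the pairs one at a time. Call \emph{cells} the nodes and the closed edges of the current graph, and let $n$ be their number. Let $\gamma$ be the next arc, ordered from $z$ to $z'$, and put $a_1=z$. Given $a_i\in\gamma\cap\Gamma$, let $b_i$ be the last point of $\gamma$ that shares a cell with $a_i$. If $b_i\ne z'$, let $a_{i+1}$ be the infimum of the points of $\gamma\cap\Gamma$ strictly after $b_i$.

The points $b_i$ increase strictly. This is clear if $a_{i+1}\ne b_i$, and otherwise some cell through $b_i$ contains later points of $\gamma$. Each $b_i$ is the last point of $\gamma$ on some cell, so we reach $z'$ in at most $n$ steps. Declare all the $a_i$ and $b_i$ to be nodes, and add as new edges the nondegenerate subarcs of $\gamma$ from $b_i$ to $a_{i+1}$. The new graph is embedded and has at most $6n$ cells.

Thus the final graph has at most $n_*$ cells, with $n_*$ independent of $\theta$. Its edges are subarcs of the chosen arcs, so by \eqref{eq:straight} their $\rho$-diameter is at most $\eps+3\theta$. The route $a_1,b_1,a_2,b_2,\dots$ from $z$ to $z'$ consists of at most $2n_*$ arcs, each $\theta$-straight and cut into at most $n_*$ edges. The ends of these arcs occur in order along $\gamma$. Applying \eqref{eq:straight} to each arc and then to $\gamma$, the route has weight at most
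\[
\rho(z,z')+2n_*(n_*+1)\theta .
\]
For small $\theta$ this proves 1). Every node outside $Z$ lies on one of the routes, which proves 2).
\end{proof}

The next lemma replaces a norm by a piecewise flat metric. What matters is that $L$ does not depend on the polyhedron or on the segments.

\begin{lemma}\label{lem:flat}
Let $(V,\|\cdot\|)$ be a finite-dimensional normed space and let $\eta>0$. There is $L\ge1$ with the following property. Given a compact connected polyhedron $P\subset V$ and finitely many segments in $P$, there is a structure of Euclidean polyhedron on $P$ whose length element satisfies $\|v\|\le|v|_*\le L\|v\|$, and in which each given segment $[p,q]$ has length at most $(1+\eta)\|p-q\|$.
\end{lemma}
\begin{proof}
Fix a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $V$. For $\|e\|=1$ choose a linear functional $\lambda$ with $\|\lambda\|=\lambda(e)=1$, and put
\[
h_e(v)=(1+\eta)\lambda(v)^2+(1+1/\eta)\,|v-\lambda(v)e|^2 .
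\]
Then $h_e(e)=1+\eta$ and $\|v\|^2\le h_e(v)\le L_0^2\|v\|^2$, with $L_0$ depending only on $V$ and $\eta$.

The union of the segments is a finite rectilinear graph. Outside small balls about its vertices, its edges have disjoint neighbourhoods. Use $h_e$ near an edge of direction $e$, use any of these forms elsewhere, and glue by a partition of unity. We obtain a Riemannian metric $h$ on $V$ with the same two-sided bounds. Since $\sqrt{1+\eta}<1+\eta$, each nondegenerate given segment has $h$-length strictly less than $(1+\eta)\|p-q\|$ if the balls are small.

Now triangulate a cube containing $P$ by a fine grid whose simplices have finitely many shapes. Give each edge the length computed with $h$ at its midpoint. As the mesh tends to zero, the quadratic forms determined on the simplices by these lengths converge uniformly to $h$. Multiply them by a constant slightly larger than $1$, restrict them to $P$, and take $L=2L_0$.
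\end{proof}

\begin{proposition}\label{prop:PL}
Let $(f,\rho)$ be admissible and $0<\eta<1/10$. There is a PL map $F:M\to\R^m$ with $\|F-f\|_\infty=O(\eta)$ and $\|\delta_F-\rho\|_\infty=O(\eta)$.
\end{proposition}
\begin{proof}[Proof for $m\ge2$]
We represent $(f,\rho)$ by a map to a normed space and approximate it by a PL map of rank at most $m$. We then shorten this map along edges without raising its rank above $m$, and fold its image into $\R^m$.

Choose an $\eta$-net $p_1,\dots,p_k$ for $\rho$. Give $V=\R^m\times\R^k$ the norm $\|(a,b)\|=\max\{|a|,|b_1|,\dots,|b_k|\}$, and put
\[
\kappa(x)=\big(f(x),\rho(x,p_1),\dots,\rho(x,p_k)\big).
\]
By condition 1) of Definition~\ref{def:adm} and the triangle inequality,
\begin{equation}\label{eq:kappa}
\rho(x,y)-2\eta\le\|\kappa(x)-\kappa(y)\|\le\rho(x,y).
\end{equation}
Take $L$ from Lemma~\ref{lem:flat} and put $\eps=\eta/L$.

\emph{Step 1: a map of rank at most $m$.} By condition 3), there is an open cover $(U_i)$ of multiplicity at most $m+1$ by sets of $\rho$-diameter at most $\eps^2$. Pick $q_i\in U_i$. Let $T_0$ be a triangulation of $M$ so fine that the closed star of each vertex $v$ lies in some $U_{i(v)}$. Put $G(v)=\kappa(q_{i(v)})$ and extend affinely. A simplex lies in $U_{i(v)}$ for each of its vertices $v$, so at most $m+1$ indices occur on it. Hence $G$ has rank at most $m$ on each simplex, and $\|G-\kappa\|\le\eps^2$ everywhere.

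\emph{Step 2: new values at the vertices.} The vertex set $Z$ of $T_0$ is an $\eps^2$-net. Let $\Gamma$ be the graph of Lemma~\ref{lem:graph}. Let $T$ be a subdivision of $T_0$ in which $\Gamma$ is a subcomplex and the nodes are vertices.

We label each vertex $v$ of $T$ by a node $\nu(v)$. A node is its own label. The vertices inside an edge of $\Gamma$ all receive one fixed end of that edge. Then we go through the simplices of $T_0$ in order of increasing dimension. Inside each of them, we repeatedly give an unlabelled vertex the label of an already labelled neighbour in that simplex. In the end every vertex $v$ is joined to $\nu(v)$ by an edge path of constant label, and $\rho(v,\nu(v))\le2\eps+d\eps^2$.

Put $c(v)=\kappa(\nu(v))$, and give an edge $ab$ of $T$ the cost $\|c(a)-c(b)\|$. Paths of constant label cost nothing. By \eqref{eq:kappa}, traversing an edge of $\Gamma$ costs at most its weight. So by Lemma~\ref{lem:graph} every vertex $v$ is joined, at cost at most $2\eps$, to some $z\in Z$ with $\rho(v,z)=O(\eps)$. Two points of $Z$ can be joined by following the sequence of Lemma~\ref{lem:chain}, with a loss of at most $\eps^2$ in each of its $O(1/\eps)$ steps. Therefore any two vertices $v,v'$ of $T$ are joined by an edge path with
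\begin{equation}\label{eq:cost}
\text{total cost}\le\rho(v,v')+O(\eps).
\end{equation}

\emph{Step 3: inserting the new values.} Let $T''$ be the second barycentric subdivision of $T$. Its vertices are the flags $\varphi=(\tau_0\subset\dots\subset\tau_l)$ of simplices of $T$, and its simplices are the chains of flags ordered by inclusion. Write $\varphi^-=\tau_0$ and $\varphi^+=\tau_l$. Choose a vertex $v(\tau)$ in each simplex $\tau$ of $T$. Define $H:M\to V$, affine on the simplices of $T''$, by
\[
H(\varphi)=\begin{cases}c(v(\varphi^-))&\text{if }\dim\varphi^+\le1,\\ G(v(\varphi^-))&\text{if }\dim\varphi^+\ge2.\end{cases}
\]
Then $\|H-\kappa\|=O(\eps)$ everywhere. We check three further properties.

First, $H$ has rank at most $m$. Along a chain $\varphi_0\subset\dots\subset\varphi_l$, the simplices $\varphi_j^+$ increase and the simplices $\varphi_j^-$ decrease. If $\dim\varphi_0^+\ge2$, all the values $H(\varphi_j)$ lie in $G(\varphi_l^+)$, a convex set of dimension at most $m$. Otherwise $\dim\varphi_0^-\le1$, so $\varphi_j^-$ changes at most once along the chain. The rule defining $H$ also changes at most once. There are then at most three distinct values, and the rank is at most $2\le m$.

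Second, along an edge $ab$ of $T$ the five vertices of $T''$ have the values $c(a),c(a),c(v(ab)),c(b),c(b)$. So $H$ runs exactly once through the segment $[c(a),c(b)]$.

Third, every point of $M$ is joined to a vertex of $T$ by two segments, each inside a simplex of $T''$. Indeed, a maximal simplex of $T''$ has a complete flag $(\tau_0\subset\dots\subset\tau_d)$ among its vertices, and this flag is adjacent to $(\tau_0)$. The image under $H$ of each of these segments is a segment of norm $O(\eps)$.

\emph{Step 4: folding.} The set $P=H(M)$ is a compact connected polyhedron of dimension at most $m$. Apply Lemma~\ref{lem:flat} to $P$ and to the segments $[c(a),c(b)]$, where $ab$ ranges over the edges of $T$. The projection $P\to\R^m$ on the first factor of $V$ is $1$-Lipschitz for the resulting metric. By \ref{R2} it is within $\eta$ of a length-preserving PL map $\iota:P\to\R^m$. Put $F=\iota\circ H$. Then $\|F-f\|_\infty=O(\eta)$, and $\ell_F(\gamma)$ is the $|\cdot|_*$-length of $H\circ\gamma$. By \eqref{eq:kappa},
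\[
\delta_F(x,y)\ge\|H(x)-H(y)\|\ge\rho(x,y)-O(\eta).
\]
For the upper bound, join $x$ and $y$ to vertices of $T$ as in Step 3, and join these vertices as in \eqref{eq:cost}. This gives
\[
\delta_F(x,y)\le L\cdot O(\eps)+(1+\eta)\big(\rho(x,y)+O(\eps)\big)=\rho(x,y)+O(\eta).\qedhere
\]
\end{proof}

Step 3 needs two output dimensions. With one output we use instead the fact that the cube is simply connected.

\begin{proof}[Proof for $m=1$]
Choose a finite set $Z\subset M$ to which every point is joined by a segment of $\rho$-diameter at most $\eta$, and put $\theta=\eta/\#Z$. Repeat Step 1 with a cover by sets $U_i$ of $\rho$-diameter at most $\theta$, but send the vertex $v$ to the basis vector $e_{i(v)}$. We obtain a PL map onto a graph, each fibre of which lies in some $U_i$. Collapsing the components of its fibres gives a monotone PL map $g$ from $M$ onto a finite graph $R$, whose fibres have $\rho$-diameter at most $\theta$. Loops of $R$ lift to $M$ up to homotopy, so $R$ is a tree.

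For $a\in R$ pick $\bar a\in g^{-1}(a)$. If $b$ lies on the arc $[a,c]$ of $R$, every $\theta$-straight curve from $\bar a$ to $\bar c$ meets $g^{-1}(b)$. Hence
\begin{equation}\label{eq:tree}
\rho(\bar a,\bar b)+\rho(\bar b,\bar c)\le\rho(\bar a,\bar c)+3\theta .
\end{equation}
Let $R_0$ be the subtree spanned by $g(Z)$. Take as its nodes the points of $g(Z)$ and its branch points, at most $2\#Z$ in all. Let $g_0:M\to R_0$ be $g$ followed by the retraction that collapses the other branches. It is again PL, monotone and onto.

Suppose that $g_0(x)$ lies on the edge $[a,c]$ of $R_0$. The segment from $x$ to $Z$ then meets $g^{-1}(a)$ or $g^{-1}(c)$, so $x$ is within $2\eta$ of $\bar a$ or of $\bar c$. Since $g_0^{-1}([a,c])$ is connected, some point is within $2\eta$ of both, and $\rho(\bar a,\bar c)\le4\eta$. If $R_0$ is a single point, the same argument gives $\diam\rho\le4\eta$, and a constant $F$ will do.

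By condition 1) there is a PL function $\phi:R_0\to\R$ with $\phi(a)=f(\bar a)$ at the nodes and with total variation exactly $\rho(\bar a,\bar c)$ on each edge $[a,c]$. Put $F=\phi\circ g_0$. Then $\|F-f\|_\infty=O(\eta)$.

We claim that $\delta_F(x,y)$ is the variation of $\phi$ on the arc $[g_0(x),g_0(y)]$. It is at least that, since the image of every curve from $x$ to $y$ covers the arc. For the converse, make $g_0$ simplicial with $x$ and $y$ as vertices. Each edge of the arc is the image of an edge, and the fibres over vertices are connected subcomplexes. So some polygonal curve from $x$ to $y$ runs monotonically over the arc, which proves the claim.

Up to $O(\eta)$, this variation is the sum of the numbers $\rho(\bar a,\bar c)$ along an edge path of $R_0$ whose end nodes have lifts within $O(\eta)$ of $x$ and $y$. By the triangle inequality and at most $2\#Z$ applications of \eqref{eq:tree}, the sum is $\rho(x,y)+O(\eta)$.
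\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b) follows from Proposition~\ref{prop:PL} and \ref{R4}. For (b)$\Rightarrow$(c), apply Proposition~\ref{prop:relu} with $\sigma_j(t)=j^{-1}\ln(1+e^{jt})$. For (c)$\Rightarrow$(d), approximate each smooth map in $\C^1$ by \ref{R4} and apply Theorem~\ref{thm:stab}(a).

It remains to prove (d)$\Rightarrow$(a). Each condition of Definition~\ref{def:adm} passes to uniform limits, so it suffices to check them for $(\N,\delta_\N)$ with $\N$ smooth. We have already seen 1) and 2). Given $\eps$, take $\theta$ from Corollary~\ref{cor:small}, and cover $\R^m$ with multiplicity at most $m+1$ by open sets of diameter at most $\theta$. The connected components of their preimages are open and path-connected, and they cover $M$ with multiplicity at most $m+1$. Each has $\delta_\N$-diameter at most $\eps$. A finite subcover gives 3).
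\end{proof}

\subsection{Limits of the Kolmogorov quotients}

The following lemma is the usual construction of the Rips complex, adapted to pseudodistances.

\begin{lemma}\label{lem:rips}
Let $\rho$ be an intrinsic pseudodistance on a compact simply connected space $W$. Then $W/\rho$ is a Gromov--Hausdorff limit of compact simply connected polyhedra of dimension at most two, endowed with length metrics.
\end{lemma}
\begin{proof}
Let $\eps<1/10$ and let $Z$ be a maximal $\eps^2$-separated set. Join $z,z'\in Z$ by an abstract edge of length $\rho(z,z')$ whenever $0<\rho(z,z')\le\eps$. Glue a round hemisphere along each triangle of this graph, which creates no shortcuts. By Lemma~\ref{lem:chain}, the resulting space $P$ is within $O(\eps)$ of $W/\rho$.

To see that $P$ is simply connected, take an edge loop and replace each edge $zz'$ by an $\eps^2$-straight curve in $W$. Fill the resulting loop with a disc, triangulate the disc finely, and move its vertices to nearest points of $Z$. Triangles go to possibly degenerate triangles of the graph, so the new boundary loop is contractible in $P$. On the curve replacing $zz'$, take a point equidistant from $z$ and $z'$, and let $z''\in Z$ be nearest to it. All the vertices coming from this curve are within $\eps/2+4\eps^2\le\eps$ of $z''$. So the path that they form is homotopic to the edge $zz'$, through triangles with apex $z''$.
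\end{proof}

\begin{theorem}\label{thm:GH}
Let $d\ge3$ and $m\ge2$. A compact metric space is a Gromov--Hausdorff limit of Kolmogorov quotients of smooth networks $M\to\R^m$ if and only if it is a Gromov--Hausdorff limit of compact simply connected length spaces.
\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{lem:rips} with $W=M$ and $\rho=\delta_\N$. For sufficiency, the same lemma reduces the problem to a compact simply connected polyhedron $P$ of dimension at most two with a length metric. Collapse $\partial M$ to a point and apply \ref{R3}. This gives a monotone surjection $\pi:M\to S^d\to P$. By Lemma~\ref{lem:mono} with $\phi=0$ and Theorem~\ref{thm:main}, there are networks whose pseudodistances converge uniformly to $d_P(\pi(\cdot),\pi(\cdot))$. Their quotients converge to $P$.
\end{proof}

\begin{example}
The round sphere $S^{100}$ and the complex projective plane are limits of Kolmogorov quotients of sigmoid networks with three inputs, two outputs and one hidden layer. A circle or a flat torus is not such a limit for any $d$ and $m$, since a compact manifold that is a limit of compact simply connected length spaces is simply connected \cite[Section 7.5]{BBI}.
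\end{example}

\section{Applications to Neural Networks}\label{sec:app}

\subsection{Equivalence classes and dependence on the weights}

In \cite{BM1} the equivalence classes are identified with the connected components of level sets under a submersion hypothesis. On the cube, smoothness alone is enough.

\begin{corollary}
If $f\in\C^d(M,\R^m)$, the equivalence classes of $\delta_f$ are the connected components of the level sets of $f$.
\end{corollary}
\begin{proof}
Two points of one component are joined by curves in arbitrarily small neighbourhoods of it, so they are equivalent by Corollary~\ref{cor:small}. Conversely, take curves from $x$ to $y$ whose pseudolengths tend to zero. A subsequence of their images converges in the Hausdorff distance to a connected set that contains $x$ and $y$, and $f$ is constant on this set.
\end{proof}

For $d,m\ge2$ and non-integer $s\in(1,d)$, the example in \ref{app} shows that this is false in $\C^s$.

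Theorem~\ref{thm:stab}(a) also shows that the pseudodistance and the quotient of a smooth network depend continuously on its weights and biases. In particular, they cannot jump along a continuous training trajectory when the rank of the metric changes. By a small perturbation, the networks in Theorem~\ref{thm:main}(d) can be given weight matrices of full rank, as required in \cite{BM1}.

\subsection{ReLU layers}

Proposition~\ref{prop:relu} applies to the rescaled softplus $j^{-1}\ln(1+e^{jt})$ and to the rescaled SiLU $t/(1+e^{-jt})$. Hence, for all weights, the Kolmogorov quotient of a ReLU network is the Gromov--Hausdorff limit of the quotients of these smooth networks. Uniform convergence of the network maps alone would not give this conclusion, by Theorem~\ref{thm:main}.

\subsection{What a training set says about the geometry}

By \eqref{eq:basic}, the labels of a training set bound the pseudodistances between its points from below. They impose no other constraint.

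\begin{corollary}
Let $d\ge3$ and $m\ge2$. Let $x_1,\dots,x_n$ be distinct interior points of $M$ with labels $y_i\in\R^m$, and let $(D_{ij})$ be any metric on $\{1,\dots,n\}$ with $D_{ij}\ge|y_i-y_j|$. For every $\eps>0$ there is a smooth network $\N$ such that
\[
|\N(x_i)-y_i|<\eps,\qquad|\delta_\N(x_i,x_j)-D_{ij}|<\eps\qquad\text{for all }i,j.
\]
\end{corollary}
\begin{proof}
Take the complete graph with edge lengths $D_{ij}$, and extend the labels affinely along its edges to a $1$-Lipschitz map $\phi$. Fix $A>\max|y_i|$. To each triangle $S$ attach a cylinder $S\times[0,A]$ with the sum metric, and close it at the top with a round hemisphere. The resulting length space $P$ is a simply connected polyhedron of dimension at most two, and the distances between the vertices are still $D_{ij}$. Put $\phi(p,t)=(1-t/A)\phi(p)$ on the cylinders and $\phi=0$ on the hemispheres. This extension is $1$-Lipschitz.

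Take $\pi:M\to S^d\to P$ as in the proof of Theorem~\ref{thm:GH}. Homeomorphisms of $S^d$ act transitively on $n$-tuples of distinct points, so we may arrange that $\pi(x_i)$ is the $i$-th vertex. Now apply Lemma~\ref{lem:mono} and Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}

We have characterized the geometries that neural networks can approximate together with a given function, for all input and output dimensions. Agreement of values gives only a lower bound on the pseudodistance. With three inputs and two outputs, the quotient can already be close to any compact simply connected length space. Agreement of first derivatives with a target of class $\C^d$ determines the geometry, and for $d,m\ge2$ no lower H\"older class would do.

Several questions remain. Our construction gives no bound on the number of neurons, and Theorem~\ref{thm:main} is proved only for a Euclidean output metric. We do not know whether the factor $1+\eta$ in Theorem~\ref{thm:stab}(b) can be removed, nor what the sharp regularity is for a single output. It would also be useful to learn which admissible geometries are selected by gradient descent.

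\appendix
\section{Sharpness of the regularity and of the exponent}\label{app}

We prove Theorem~\ref{thm:stab}(c). It suffices to take $m=2$. Fix $q\in(1,d)$ and a non-integer $s\ge q$, and put $\beta=s/q\ge1$.

\paragraph{An arc.} By \cite[Section 4]{Ass} there is an arc $\gamma:[0,1]\to M$ with
\[
c|t-t'|\le|\gamma(t)-\gamma(t')|^q\le C|t-t'| .
\]
Regard its image $K$ as a subset of $\R^d\times\{0\}\subset\R^{d+1}$, and let $\Delta$ be the distance from $K$ in $\R^{d+1}$. Extend the function $\gamma(t)\mapsto t$ by Whitney's partition of unity, and call the extension $u$. Let $w$ be the $q$-th power of the regularized distance from $K$; see \cite[Chapter VI]{Ste} for both constructions. The functions $u$ and $w$ are smooth off $K$, and for derivatives of order $j\ge1$,
\[
|u(z)-t|\le C|z-\gamma(t)|^q,\qquad c\Delta^q\le w\le C\Delta^q,\qquad|\partial^ju|+|\partial^jw|\le C_j\Delta^{q-j}.
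\]
As $q>1$, the function $u$ is of class $\C^1$ and its gradient vanishes on $K$.

\paragraph{A map of the half-plane.} Let $\chi\ge0$ be smooth and supported in $[1/2,2]$, with $\sum_{k\in\mathbb Z}\chi(2^kw)=1$ for $w>0$. On the half-plane $\{(u,w):w>0\}$ define
\[
\Psi(u,w)=w^\beta\Big(1,\ \sum_{k\in\mathbb Z}\chi(2^kw)\sin(2^ku)\Big).
\]
Then $\Psi(2u,2w)=2^\beta\Psi(u,w)$ and $|\partial^j\Psi|\le C_jw^{\beta-j}$. The first component determines $w$. For fixed $w$, the second is a nonconstant trigonometric polynomial in $u$. So $\Psi$ is not constant on any nondegenerate continuum.

On the strip $1/2\le w\le3$ the map $\Psi$ is periodic in $u$. By compactness in the Hausdorff distance, continua in this strip with diameter between $1/2$ and $2$ have images of diameter at least $c$. Rescaling, a curve that starts at $(u_0,w_0)$ and reaches distance $w_0/2$ from that point has an image of length at least $cw_0^\beta$.

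Now let $\xi$ be a curve in $\{w\ge a\}$, with $a>0$, from $(u_0,w_0)$ to $(u_1,w_1)$. Cut it at its successive exits from such discs. A full step starting at height $w$ changes $u$ by at most $w/2$ and costs at least $ca^{\beta-1}w$. The last, incomplete step changes $u$ by at most $w_1$. Hence
\begin{equation}\label{eq:half}
\mathrm{length}(\Psi\circ\xi)\ge c\,a^{\beta-1}\big(|u_1-u_0|-w_1\big).
\end{equation}

\paragraph{The examples.} Put $\Phi=\Psi(u,w)$ off $K$ and $\Phi=0$ on $K$. The chain rule gives $|\partial^j\Phi|\le C_j\Delta^{s-j}$ for all $j\ge0$, so $\Phi$ is of class $\C^s$ on bounded sets. Let $\zeta$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put $\Phi_R=\zeta(w/R^q)\Phi$. The map $\Phi_R$ is smooth, vanishes where $\Delta\le cR$, and satisfies
\[
\|\Phi_R-\Phi\|_\infty\le CR^s,\qquad\|J_{\Phi_R}-J_\Phi\|_\infty\le CR^{s-1}.
\]
Write $x=\gamma(0)$ and $y=\gamma(1)$.

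Suppose first that $1<s<d$. Take $q=s$, so that $\beta=1$, and let $f$ be the restriction of $\Phi$ to $M\times\{0\}$. Consider a piecewise $\C^1$ curve from $x$ to $y$. Since the gradient of $u$ vanishes on $K$, the increments of $u$ along the excursions of the curve outside $K$ add up to $u(y)-u(x)=1$. Apply \eqref{eq:half} to compact parts of each excursion and pass to the limit. The pseudolength of each excursion is at least $c$ times the absolute value of its increment, so $\delta_f(x,y)\ge c$.

On the other hand, the restrictions of $\Phi_R$ converge to $f$ in $\C^1$ as $R\to0$, and each of them vanishes along a polygonal curve from $x$ to $y$. Approximating them closely enough by \ref{R4}, we obtain smooth networks $\N_j\to f$ in $\C^1$ with $\delta_{\N_j}(x,y)\to0$.

Suppose now that $s>d$, and take any $q\in(1,d)$. For small $r>0$ put $f=\Phi(\cdot,r)$ and $g=\Phi_R(\cdot,r)$ on $M$, where $R$ is a large fixed multiple of $r$. The $\C^s$ norm of $f$ is bounded independently of $r$, and $\|f-g\|_\infty\le Cr^s$. Since $g$ vanishes near $K$, we have $\delta_g(x,y)=0$. On $M\times\{r\}$ we have $w\ge cr^q$. At the two endpoints $w\le Cr^q$, and $u(y,r)-u(x,r)\ge1-Cr^q$. So \eqref{eq:half} gives
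\[
\delta_f(x,y)\ge c\,r^{q(\beta-1)}=c\,r^{s-q}.
\]
Letting $r\to0$, the exponent in Theorem~\ref{thm:stab}(b) cannot exceed $1-q/s$. Letting $q\to d$ completes the proof. \qed

\end{document}
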